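# Defending against Contagious Attacks: How Much Extra Resource Buys the Optimal Loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender spreads a budget over the nodes of a network. An attack then hits all nodes within distance $k$ of its origin, and the defender responds by moving resources between neighbors. Bai et al. showed that a polynomial time algorithm with $1/\epsilon$ times the budget can keep the loss within $1/(1-\epsilon)$ times the optimum. The budget in this guarantee diverges as the loss approaches the optimum.

We remove the divergence. We give a deterministic polynomial time algorithm whose loss is at most the optimal loss and whose budget is larger by a factor of $O(\log^2 n)$, on every $n$-node instance. For every fixed $k\ge1$, this factor is optimal up to a constant unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(N^{O(\log\log N)})$. We also settle the case of constant factors: if $\mathsf P\ne\mathsf{NP}$ and $k\ge1$, a loss factor $\gamma$ and a budget factor $\beta$ are achievable together exactly when $1/\gamma+1/\beta\le1$.

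## 1 Introduction

Network security games ask how a limited resource should be placed on a graph before an adversary chooses where to strike. When the threat is an epidemic, one strike endangers a whole neighborhood. Supplies can be moved in from adjacent nodes, but the endangered nodes then compete for them. Bai, Lin, Yang, Wu, Li and Jia (2021; journal version 2023) formalized this as the problem of Defending against Contagious Attack (DCA).

Since DCA is NP-hard, they studied bi-criteria approximations. A strategy with budget $R$ is $(\gamma,\beta)$-approximate if its worst-case loss is at most $\gamma$ times the best possible with budget $R/\beta$. Their main theorem gives a $(\frac1{1-\epsilon},\frac1\epsilon)$-approximation for each $\epsilon\in(0,1)$, by scaling up the solution of a linear program (LP). To our knowledge this is the best guarantee known for the general model. Scaling, however, is an expensive way to reach the optimal loss.

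**Example 1.1.** Take a clique on $n$ nodes, each of which has value $1$ and needs one unit of resource. Every attack hits all nodes, and no transfers are allowed. With budget $1$ the optimal loss is $n-1$. One optimal LP solution puts $1/n$ on every node. Multiplied by any factor below $n$, it still protects nobody.

In general, if values are integers and the optimal loss is $L>0$, the known guarantee implies loss at most $L$ only when the budget factor exceeds $L+1$. In this paper we determine the order of the budget factor that is really needed, under a standard complexity assumption.

### 1.1 Our Results

Let $\Delta$ be one plus the largest number of positive-weight edges at a node. Let $\Gamma$ be the largest size of a ball of radius $k+1$, where $k$ is the radius of the attack. Both are at most $n$.

- **Optimal loss (Theorem 4.7).** We give a deterministic polynomial time $(1,\beta)$-approximation with $\beta=O(\log(2\Delta)\log(2\Gamma))=O(\log^2n)$. It applies to all thresholds, values, edge weights and radii.
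- **A matching lower bound (Theorem 4.1).** There is a constant $c_0>0$ such that, for every fixed $k\ge1$, a polynomial time $(1,c_0\log^2n)$-approximation implies $\mathsf{NP}\subseteq\mathsf{BPTIME}(N^{O(\log\log N)})$. For any constant $\delta>0$, a $(1,\log^{2-\delta}n)$-approximation implies $\mathsf{NP}\subseteq\mathsf{BPP}$.
- **Constant factors (Theorem 4.4).** For every fixed $k\ge1$ and constants $\gamma,\beta\ge1$ with $1/\gamma+1/\beta>1$, computing a $(\gamma,\beta)$-approximation is NP-hard, even without reallocation. Bai et al. excluded $(2-\delta,1)$ assuming $\mathsf P\neq\mathsf{NP}$, and $(2-\delta,2-\delta)$ under the Unique Games Conjecture.

Together with the algorithm of Bai et al., the first result lowers the budget factor for loss factor $1+\epsilon$ from $1+1/\epsilon$ to $\min\{1+1/\epsilon,\ O(\log^2n)\}$. Under the stated assumptions, this is optimal for every constant $\epsilon>0$ and has the optimal order at $\epsilon=0$. We do not claim optimality for every $\epsilon$ that tends to zero with $n$. Our results are theoretical, and we have not optimized the constants.

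### 1.2 Other Related Work

Gan, An and Vorobeychik (2015) and Li, Tran-Thanh and Wu (2020) study models in which a resource protects neighbors without leaving its node. Xie and Ahmed (2020) give a bi-criteria approximation by scaling for chance-constrained covering programs.

Without reallocation, meeting a given loss bound is a covering integer program, so a logarithmic budget factor follows from Kolliopoulos and Young (2005). Our LP uses the knapsack-cover idea of Carr et al. (2000), in the form developed for several partial covering constraints by Bera et al. (2014) and Inamdar and Varadarajan (2018). We also take from these works the split into heavy and light elements and the use of the ellipsoid method. Chekuri, Quanrud and Zhang (2019) obtain sparsity-dependent bounds in that setting. There, one chosen set suffices to cover an element. In DCA a node may need contributions from many neighbors, each of which is also needed elsewhere. Handling this costs a second logarithm, and our lower bound shows that the two logarithms do multiply.

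That lower bound starts from the projection games of Moshkovitz and Raz (2010) and Dinur and Steurer (2014). Counting collisions between projected labels is familiar from set cover reductions (Feige 1998). Soundness on small sets of vertices is the theme of fortification (Moshkovitz 2014). We prove the version we need by deriving a tail bound from a direct product bound, in the spirit of Impagliazzo and Kabanets (2010).

Theorem 4.4 is a short consequence of a theorem of Guruswami and Lee (2018). A recent preprint (OpenAI 2026) announces a proof of the Unique Games Conjecture; none of our results uses it.

## 2 Model Description

We use the model of Bai et al. The input is a connected undirected graph $G=(V,E)$ on $n$ nodes, a radius $k\ge0$ and a budget $R$. Node $v$ has a threshold $\theta_v\ge0$ and a value $\alpha_v\ge0$, and edge $(z,v)$ has a weight $w_{zv}\in[0,1]$. All numbers are rational, and we scale the values to be integers. We write $N_k(u)$ for the ball of radius $k$ around $u$, and $\alpha(S)$ for $\sum_{v\in S}\alpha_v$. The symbol $\log$ denotes the binary logarithm.

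### 2.1 Defending Resource and Defending Power

An *allocation* is a vector $\mathbf r\ge0$ with $\sum_zr_z\le R$. It is fixed before the attack. After seeing the attack, the defender chooses a *reallocation*: transfers $t(z,v)$ along the edges, with
$$0\le t(z,v)\le w_{zv}r_z,\qquad \sum_vt(z,v)\le r_z .$$
The *defending power* of $v$ is $p_v=r_v-\sum_zt(v,z)+\sum_zt(z,v)$. Node $v$ is *defended* if $p_v\ge\theta_v$. The case in which all edge weights are zero is called the *isolated model*.

### 2.2 Loss Due to an Attack

The loss of an attack at $u$ is the total value of the undefended nodes in $N_k(u)$. Only nodes of $A_u=\{v\in N_k(u):\theta_v>0\}$ can contribute to it. A *defending strategy* is an allocation together with one reallocation for each $u$. Its *defending result* is the largest loss over all $u$. Let $\mathsf{OPT}(R)$ be the least defending result with budget $R$.

**Definition 2.1 (Bi-criteria Approximation).** A strategy with budget $R$ is $(\gamma,\beta)$-approximate if its defending result is at most $\gamma\cdot\mathsf{OPT}(R/\beta)$.

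Set $w_{vv}=1$, and set $w_{zv}=0$ for distinct nonadjacent nodes. Then
$$\Delta=\max_v|\{z:w_{zv}>0\}|,\qquad \Gamma=\max_u|N_{k+1}(u)|.$$

## 3 Responding to an Attack

We begin with two facts about a single attack. The first lets us assemble a response from independent pieces.

**Definition 3.1 (Support).** A vector $\mathbf r\ge0$ *supports* $S\subseteq V$ if there are numbers $f(z,v)\ge0$, for $z\in V$ and $v\in S$, with
$$f(z,v)\le w_{zv}r_z,\qquad \sum_{v\in S}f(z,v)\le r_z,\qquad \sum_zf(z,v)=\theta_v .$$

**Lemma 3.2.** An allocation supports $S$ if and only if some reallocation defends all of $S$. If $\mathbf r$ supports $S$ and $\mathbf r'$ supports $S'$, then $\mathbf r+\mathbf r'$ supports $S\cup S'$.

*Proof.* Given $f$, transfer $t(z,v)=f(z,v)$ for $v\in S$ and $z\ne v$. Each $v\in S$ keeps at least $f(v,v)$, so $p_v\ge\theta_v$. Conversely, given $t$, put $f(z,v)=t(z,v)$ for $z\neq v$ and $f(v,v)=r_v-\sum_zt(v,z)$. Then $\sum_zf(z,v)=p_v\ge\theta_v$, and we decrease entries until equality holds. For the last claim, use the numbers for $\mathbf r$ on $S$ and those for $\mathbf r'$ on $S'\setminus S$. ∎

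The pieces will be stocks of resource at single nodes. A *depot* is a pair $(z,s)$ of a node and a size $s>0$. It *can serve* $v$ if $0<\theta_v\le w_{zv}s$.

**Lemma 3.3.** Let $U$ be a set of nodes that $(z,s)$ can serve. In polynomial time we can find $T\subseteq U$ such that $2s$ units at $z$ support $T$, and
$$\alpha(T)\ge\max\Big\{\sum_{v\in U}\alpha_v\xi_v:\ \xi\in[0,1]^U,\ \sum_{v\in U}\theta_v\xi_v\le s\Big\}.$$

*Proof.* Sort $U$ by nonincreasing $\alpha_v/\theta_v$. Let $T$ be the shortest prefix of total threshold at least $s$, or all of $U$ if there is none. The greedy optimum of the fractional knapsack uses only nodes of $T$, which gives the inequality. Each threshold is at most $s$, so those in $T$ sum to at most $2s$. Take $f(z,v)=\theta_v$ for $v\in T$. ∎

## 4 Computing the Defending Strategy

We first prove the lower bounds. We then give a relaxation and a rounding algorithm that match the first of them.

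### 4.1 Hardness

**Theorem 4.1.** There is a constant $c_0>0$ such that the following hold for every fixed $k\ge1$.

1. DCA has no polynomial time $(1,c_0\log^2n)$-approximation unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(N^{O(\log\log N)})$.
2. For every constant $\delta>0$, DCA has no polynomial time $(1,\log^{2-\delta}n)$-approximation unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

A *projection game* $\mathcal H$ consists of a bipartite multigraph with sides $Y,W$ and edge set $\Omega$, alphabets $\Sigma,\Lambda$, and a map $\pi_e:\Sigma\to\Lambda$ for each edge $e=(y_e,c_e)$. Labels $a$ at $y_e$ and $\lambda$ at $c_e$ *satisfy* $e$ if $\pi_e(a)=\lambda$. The *value* of the game is the largest fraction of edges satisfied by one labeling. Its *size* is $|\mathcal H|=|\Omega|+|\Sigma|+|\Lambda|$. Our games are regular on the left side $Y$, and isolated vertices are discarded.

For $\sigma:W\to\Lambda$, let $F_\sigma(y)$ be the largest fraction of the edges at $y$ that one label of $y$ satisfies together with $\sigma$. We call the game *$\tau$-sound* if
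$$\Pr_{y\in Y}\big[F_\sigma(y)>\tau^{-4}\big]\le4^{-\tau}\qquad\text{for every }\sigma .$$
It is essential that the exceptional set is exponentially small in $\tau$. The next lemma supplies such games. It is proved in Appendix A.

**Lemma 4.2.** There is a constant $b$ with the following property. Let $\eta\in(0,1/4]$, let $\tau\ge32$ be an integer, and put $\ell=\lceil16\log\tau/\log(1/\eta)\rceil$. A randomized reduction running in time
$$2^{O(\ell\log(N\tau/\eta)+\tau\eta^{-b-2})}$$
maps 3SAT formulas of size $N$ to projection games. A satisfiable formula always gives a game of value $1$. An unsatisfiable formula gives a $\tau$-sound game with probability at least $1/2$.

The main step turns $\tau$-soundness into a budget gap of order $\tau^2$. We create attacks on $\tau$ different scales. A satisfying labeling answers all of them with a single allocation. In a $\tau$-sound game, each scale forces an additional $\Omega(\tau)$ times that budget.

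**Lemma 4.3.** Fix $k\ge1$. Given a projection game $\mathcal H$ and an integer $\tau\ge32$, we can construct in time $\mathrm{poly}(|\mathcal H|,2^\tau)$ a DCA instance and a number $L$ such that:

- if $\mathcal H$ has value $1$, then $\mathsf{OPT}(|Y|)\le L$;
- if $\mathcal H$ is $\tau$-sound, then $\mathsf{OPT}(\tau^2|Y|/128)>L$.

*Proof.* Put $\beta=\tau^2/128$ and $R=\beta|Y|$. Create a *site* node for each $(y,a)\in Y\times\Sigma$. For an allocation $\mathbf r$, write
$$\rho(y)=\sum_ar_{(y,a)},\qquad r(e,\lambda)=\sum_{a:\,\pi_e(a)=\lambda}r_{(y_e,a)} .$$

*Tests.* The *scales* are the numbers $m=2^j\tau$ for $j=1,\dots,\tau$. Fix a scale $m$ and a vertex $c\in W$, and let $\Omega_c$ be the set of edges at $c$. Choose a prime $P$ between $\max\{m,|\Omega_c|\}$ and twice that number. Choose a map $\psi:\mathbb F_P\to\Omega_c$ whose fibers have size at most $2P/|\Omega_c|$. The *samples* for $(c,m)$ are the $P^2$ sequences
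$$(e_1,\dots,e_m),\qquad e_i=\psi(\xi+i\zeta),\qquad \xi,\zeta\in\mathbb F_P .$$
In a random sample the entries are pairwise independent. Each entry equals any given edge with probability at most $2/|\Omega_c|$.

Split $\{1,\dots,m\}$ into $2\tau$ equal blocks. A *test* consists of $c$, $m$, a sample, and a union $I$ of $\tau$ blocks. The *score* of $\lambda\in\Lambda$ in this test is
$$\frac2m\sum_{i\in I}r(e_i,\lambda).$$
Since $|I|=m/2$, the score is a linear form in the resources at the sites, with coefficients in $[0,1]$.

*The network.* For each test, create $\lceil2R\rceil$ copies of the following gadget. It has a *center*, an *anchor*, and one *target* for each $\lambda\in\Lambda$. The center is joined to the anchor and to each target by a separate path of $k$ edges of weight $0$. Target $\lambda$ is joined to every site by an edge whose weight is the coefficient of that site in the score of $\lambda$.

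Targets have value $1$ and threshold $1$. Let $Z$ be the number of targets in the whole network. Anchors have value $Z$ and threshold $R+1$, so they cannot be defended. All other nodes have value $0$ and threshold $1$. Set $L=Z+|\Lambda|-1$. The network is connected and has the claimed size.

An attack that is not at a center reaches either one anchor and no target, or no anchor. Its loss is at most $Z\le L$. An attack at a center reaches the anchor and the targets of that gadget, and no other node of positive value. Its loss is at most $L$ exactly when one of these targets is defended. A given target can be defended exactly when its own resource plus its score is at least $1$.

*Completeness.* Take a labeling that satisfies all edges. For each $y$, put one unit on the site given by its label. In every test the label of $c$ has score $1$. Hence $\mathsf{OPT}(|Y|)\le L$.

*Soundness.* Suppose that $\mathcal H$ is $\tau$-sound and that a strategy with budget $R$ has result at most $L$. Then $\mathbb E_y\,\rho(y)\le\beta$. For each test, some copy of its gadget has at most $1/2$ unit in total on its targets. Therefore
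$$\text{every test has a label }\lambda\text{ with }\sum_{i\in I}r(e_i,\lambda)\ge m/4. \tag{1}$$

Let $M=2^\tau\tau$ be the largest scale. Obtain $\mathbf r'$ from $\mathbf r$ by emptying all sites $(y,a)$ with $\rho(y)>M$. Put $\mu_c(\lambda)=\mathbb E_{e\in\Omega_c}\,r'(e,\lambda)$. Draw $c$ as the right endpoint of a uniform edge. By left-regularity,
$$\mathbb E_c\sum_\lambda\mu_c(\lambda)\le\beta .$$
Let $\sigma(c)$ be a label maximizing $\mu_c$. By $\tau$-soundness,
$$\mathbb E_c\max_\lambda\mu_c(\lambda)\le\mathbb E_y\Big[F_\sigma(y)\sum_ar'_{(y,a)}\Big]\le\beta\tau^{-4}+M4^{-\tau}\le2\beta\tau^{-4}.$$
The last step uses $\tau^5\le2^\tau$ and $\beta\ge1$. Call $c$ *good* if $\sum_\lambda\mu_c(\lambda)\le4\beta$ and $\max_\lambda\mu_c(\lambda)\le8\beta\tau^{-4}$. By Markov's inequality, $c$ is good with probability at least $1/2$. A good $c$ has
$$\sum_\lambda\mu_c(\lambda)^2\le32\beta^2\tau^{-4}=2^{-9}.$$

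Fix a good $c$ and a scale $m$. For a random sample, let
$$X=\sum_\lambda\sum_{i\ne j}r'(e_i,\lambda)\,r'(e_j,\lambda),$$
where the inner sum is over ordered pairs. Pairwise independence gives $\mathbb EX\le4m^2\cdot2^{-9}=m^2/128$.

Call an edge $e$ *rich* if $\rho(y_e)>m/8$. Suppose a sample has at most $\tau$ rich entries. Then some union $I$ of $\tau$ blocks contains none of them. Apply (1) to this test, and let $S\ge m/4$ be the resulting sum. Each of its terms is at most $m/8$ and is the same for $\mathbf r$ and $\mathbf r'$. Hence
$$X\ge S(S-m/8)\ge m^2/32 .$$
This happens with probability at most $1/4$. So the expected number of rich entries is at least $3\tau/4$, which implies
$$2m\Pr_{e\in\Omega_c}[e\text{ is rich}]\ge3\tau/4 .$$
Averaging over $c$, we get for every scale $m$ that
$$\Pr_y[\rho(y)>m/8]\ge\frac{3\tau}{16m}.$$
The intervals $(m/16,m/8]$ of the $\tau$ scales are disjoint. Thus
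$$\mathbb E_y\,\rho(y)=\int_0^\infty\Pr_y[\rho(y)>s]\,ds\ge\sum_m\frac m{16}\cdot\frac{3\tau}{16m}=\frac{3\tau^2}{256}>\beta,$$
a contradiction. ∎

*Proof of Theorem 4.1.* Apply Lemmas 4.2 and 4.3 to a formula of large size $N$. Run the assumed $(1,\beta(n))$-approximation with budget $\tau^2|Y|/128$, and accept if its defending result is at most $L$. If $\beta(n)\le\tau^2/128$, every satisfiable formula is accepted. An unsatisfiable formula is rejected with probability at least $1/2$, which repetition amplifies. It remains to choose the parameters.

For part 1, take $\eta=1/4$ and $\tau=\lceil\log N\log\log N\rceil$. Then $\ell=O(\log\log N)$. The time of the reduction and $n$ are at most $2^{C\tau}=N^{O(\log\log N)}$ for an absolute constant $C$. So $c_0=1/(128C^2)$ works.

For part 2, choose a constant $a>0$ such that $\vartheta=1/(1+a(b+2))$ satisfies $2\vartheta>2-\delta$. Take $\tau=\lceil\log^{\vartheta}N\rceil$ and $\eta=1/\lceil\tau^a\rceil$. Then $\ell=O(1)$ and $\tau\eta^{-b-2}=O(\log N)$. The reduction runs in polynomial time, and $\log^{2-\delta}n=o(\tau^2)$. ∎

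When both factors are constants, the trade-off of Bai et al. is optimal at every point. The proof is in Appendix A.

**Theorem 4.4.** Fix $k\ge1$ and rational constants $\gamma,\beta\ge1$. If $1/\gamma+1/\beta>1$, then computing a $(\gamma,\beta)$-approximate strategy is NP-hard, even in the isolated model. Hence, if $\mathsf P\ne\mathsf{NP}$, a polynomial time $(\gamma,\beta)$-approximation exists if and only if $1/\gamma+1/\beta\le1$.

### 4.2 LP Formulation

Fix a reference budget $R_0$ and an integer loss bound $L\ge0$. Put
$$J=\lceil\log(4\Delta)\rceil,\qquad B=4JR_0 .$$
Let $\theta_{\min}$ be the least positive threshold; if there is none, the problem is trivial. We use all depots $i=(z_i,s_i)$ whose size is an integer power of two in $[\theta_{\min},4\Delta R_0]$. Their number is polynomial in the input length.

Variable $y_i\ge0$ is the fractional number of copies of depot $i$. For $v\in A_u$, variable $g^u_{iv}$ is the extent to which $i$ serves $v$ when $u$ is attacked. It is fixed to zero unless $i$ can serve $v$. The program $\mathrm{LP}(L)$ has the constraints
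$$\sum_is_iy_i\le B, \tag{2}$$
$$0\le g^u_{iv}\le y_i\qquad\forall u,i,v, \tag{3}$$
$$\sum_{v\in A_u}\theta_vg^u_{iv}\le s_iy_i\qquad\forall u,i, \tag{4}$$
$$\sum_i\min\Big\{y_i,\ \frac{\sum_{v\in U}\alpha_vg^u_{iv}}{\alpha(U)-L}\Big\}\ge1\qquad\forall u,\ \forall U\subseteq A_u\text{ with }\alpha(U)>L. \tag{5}$$

Constraint (5) says that value at least $\alpha(U)-L$ must be saved in $U$. It credits no copy of a depot with more than that amount.

The LP lets a depot serve only nodes that it could defend alone, whereas an optimal strategy may pool many small contributions. The factor $4J$ in the budget pays for this restriction.

**Lemma 4.5.** If $L\ge\mathsf{OPT}(R_0)$, then $\mathrm{LP}(L)$ is feasible.

*Proof.* Let $\mathbf r$ be the allocation of an optimal strategy with budget $R_0$. Set $y_{(z,s)}=4r_z/s$ if $r_z\le s<4\Delta r_z$, and $y_{(z,s)}=0$ otherwise. At most $J$ sizes are used at $z$, and each contributes $4r_z$ to (2). So (2) holds.

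Fix $u$. Let $S\subseteq A_u$ be the set of nodes of $A_u$ that are defended when $u$ is attacked, and take $f$ as in Definition 3.1. Call $z$ *major* for $v\in S$ if $f(z,v)\ge\theta_v/(2\Delta)$. At most $\Delta$ nodes contribute to $v$. So the total $F_v$ contributed by major nodes is at least $\theta_v/2$.

For each major pair $(z,v)$, let $s$ be the least power of two with $s\ge r_z\theta_v/f(z,v)$. Then
$$r_z\le s<\frac{2r_z\theta_v}{f(z,v)}\le4\Delta r_z,\qquad w_{zv}s\ge\theta_v .$$
Thus $i=(z,s)$ is one of our depots, it can serve $v$, and $y_i=4r_z/s$. Set $g^u_{iv}=f(z,v)/F_v$. Set all remaining variables $g^u_{iv}$ to zero.

Constraint (3) holds because $g^u_{iv}\le2f(z,v)/\theta_v<4r_z/s$. Constraint (4) holds because, when $y_i>0$,
$$\sum_v\theta_vg^u_{iv}\le2\sum_vf(z_i,v)\le2r_{z_i}\le s_iy_i .$$
Moreover, $\sum_ig^u_{iv}=1$ for every $v\in S$.

For (5), put $d=\alpha(U)-L>0$ and $D=\alpha(U\cap S)$. The loss is at most $L$, so $D\ge d$. The numbers $b_i=\sum_{v\in U}\alpha_vg^u_{iv}$ satisfy $b_i\le Dy_i$ and $\sum_ib_i=D$. Hence
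$$\sum_i\min\{y_i,b_i/d\}\ge\sum_ib_i/D=1 .\qquad∎$$

The rounding needs only one constraint of type (5) for each attack. Given $(\mathbf y,\mathbf g)$, put $x^u_v=\sum_ig^u_{iv}$, and let
$$U_u=\{v\in A_u:x^u_v<1/2\}$$
be the set of *light* nodes for $u$. The other nodes of $A_u$ are *heavy*. Call a nonnegative point $(\mathbf y,\mathbf g)$ *roundable* if it satisfies (2)–(4), and satisfies (5) for $U=U_u$ whenever $\alpha(U_u)>L$.

**Lemma 4.6.** In polynomial time we can either find a roundable point or correctly report that $\mathrm{LP}(L)$ is infeasible.

*Proof.* Each constraint (5) is a family of linear inequalities, one for each way of choosing a side of every minimum. So $\mathrm{LP}(L)$ is a polytope defined by inequalities of polynomial encoding length. Roundability can be tested in polynomial time, and a failed test yields a violated inequality.

Run the ellipsoid method (Grötschel, Lovász and Schrijver 1988), and stop as soon as it produces a roundable point. Until then, every answer is a valid answer of a separation oracle. Every feasible point is roundable, so a run that meets no roundable point ends by correctly reporting infeasibility. ∎

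### 4.3 Bi-criteria Approximation

**Theorem 4.7.** For every instance of DCA, a $(1,\beta)$-approximate defending strategy with
$$\beta=96\,\lceil\log(4\Delta)\rceil\,\lceil\log(2\Gamma)\rceil=O(\log^2n)$$
can be computed in deterministic polynomial time.

*Proof.* Put $R_0=R/\beta$. We first turn any roundable point for $\mathrm{LP}(L)$ into a strategy with budget $R$ and defending result at most $L$. Write $B_z=\sum_{i:z_i=z}s_iy_i$, so that $\sum_zB_z\le B$.

*Step 1: heavy nodes.* Allocate $2B_z$ to every node $z$. For an attack at $u$ and a heavy node $v$, let
$$f(z,v)=\frac{\theta_v}{x^u_v}\sum_{i:z_i=z}g^u_{iv}.$$
Then $\sum_zf(z,v)=\theta_v$. By (3) and the definition of serving, $\theta_vg^u_{iv}\le w_{z_iv}s_iy_i$, so $f(z,v)\le2w_{zv}B_z$. By (4), $\sum_vf(z,v)\le2B_z$. Hence this allocation supports $A_u\setminus U_u$ for every $u$. It costs at most $2B$.

*Step 2: light nodes.* Put $d_u=\alpha(U_u)-L$. We maintain sets $C_u\subseteq U_u$, which are initially empty. Call $u$ *active* while $\alpha(C_u)<d_u$. As long as some node is active, perform the following iteration.

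1. For each depot $i$ and each active $u$, apply Lemma 3.3 to the nodes of $U_u\setminus C_u$ that $i$ can serve. Let $T^u_i$ be the resulting set. Its *gain* is $\phi^u_i=\min\{1,\alpha(T^u_i)/d_u\}$. Inactive nodes have gain zero.
2. Choose a depot $i$ minimizing $s_i/\sum_u\phi^u_i$. This minimum is the *price* of the iteration.
3. Add $2s_i$ units at $z_i$. Add $T^u_i$ to $C_u$ for every active $u$.

We claim that in every iteration, every active $u$ satisfies
$$\sum_iy_i\phi^u_i\ge1/2. \tag{6}$$
If $y_i>0$, then by (3) and (4) the numbers $\xi_v=g^u_{iv}/y_i$ are feasible for the knapsack in Lemma 3.3. Using (5) for $U_u$, we obtain
$$\sum_iy_i\phi^u_i\ \ge\ \sum_i\min\Big\{y_i,\frac1{d_u}\sum_{v\in U_u\setminus C_u}\alpha_vg^u_{iv}\Big\}\ \ge\ 1-\frac1{d_u}\sum_{v\in C_u}\alpha_vx^u_v .$$
The nodes of $C_u$ are light and $\alpha(C_u)<d_u$, so (6) follows.

In particular, every price is finite and every iteration enlarges some $C_u$. There are at most $n^2$ iterations. By Lemma 3.2, the final allocation supports $(A_u\setminus U_u)\cup C_u$, and the proof of that lemma gives the reallocation. The loss at $u$ is at most $\alpha(U_u)-\alpha(C_u)\le L$.

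*Step 3: the resource used.* Let $\kappa_u$ be the largest price of an iteration in which $u$ is active, or zero if there is none. Consider the gains of $u$ from the chosen depots. Those before its last active iteration sum to less than $1$, and the last is at most $1$. Each iteration spends twice its price times its total gain. So Step 2 spends at most $4\sum_u\kappa_u$.

Fix $\kappa>0$. We bound the number of nodes with $\kappa_u\ge\kappa$. If there are any, they are all active in the first iteration whose price is at least $\kappa$. In that iteration every depot has $\sum_u\phi^u_i\le s_i/\kappa$. Define
$$\Phi(z,u)=\sum_{i:z_i=z}y_i\phi^u_i .$$
Then $\sum_u\Phi(z,u)\le B_z/\kappa$. Also, $\Phi(z,u)=0$ unless $z$ and $u$ are within distance $k+1$.

For an active $u$, the nodes $z$ with $B_z\le\kappa/(4\Gamma)$ therefore contribute at most $1/4$ to (6). The other nodes contribute at least $1/4$, so
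$$\sum_{z:\ \kappa<4\Gamma B_z}\min\{1,4\Phi(z,u)\}\ge1 .$$
Summing over the active nodes gives
$$|\{u:\kappa_u\ge\kappa\}|\le\sum_{z:\ \kappa<4\Gamma B_z}\min\{\Gamma,\,4B_z/\kappa\}.$$
Integrating over $\kappa$,
$$\sum_u\kappa_u\le\sum_z\int_0^{4\Gamma B_z}\min\{\Gamma,4B_z/\kappa\}\,d\kappa\le4B(1+2\ln\Gamma).$$
The two steps together use at most
$$B(18+32\ln\Gamma)\le24B\log(2\Gamma)\le\beta R_0=R .$$

*Step 4: choosing $L$.* By Lemma 4.5, the procedure of Lemma 4.6 finds a roundable point for every $L\ge\mathsf{OPT}(R_0)$, in particular for $L=\alpha(V)$. Run binary search on the integers, keeping an upper end at which the procedure succeeds and a lower end at which it fails. The initial lower end $-1$ counts as a failure. The search ends with success at some $L$ and failure at $L-1$. Since $\mathsf{OPT}(R_0)$ is an integer, $L\le\mathsf{OPT}(R_0)$. Rounding the point found for this $L$ proves the theorem. ∎

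**Remark.** On graphs of maximum degree $D\ge2$, the budget factor is $O((k+1)\log^2D)$, independently of $n$. In the isolated model $\Delta=1$, and only one logarithm remains. So the second logarithm in Theorem 4.1 comes from reallocation.

## A Missing Proofs

### Proof of Lemma 4.2

In the repeated game $\mathcal G^{\otimes j}$, we draw $j$ independent edges of $\mathcal G$. One player labels the tuple of left endpoints, the other labels the tuple of right endpoints, and all $j$ edges must be satisfied. We use two published results.

- (Moshkovitz and Raz 2010.) For every $\varepsilon>0$, possibly depending on $N$, 3SAT reduces to projection games with $\mathrm{poly}(N/\varepsilon)$ edges and alphabets of size $2^{\mathrm{poly}(1/\varepsilon)}$, in time polynomial in these bounds. The value is $1$ for satisfiable formulas and at most $\varepsilon$ otherwise.
- (Dinur and Steurer 2014, Corollary 1.3.) If a projection game $\mathcal G$ has value at most $\varepsilon$, then $\mathcal G^{\otimes j}$ has value at most $(4\varepsilon)^{j/4}$.

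Apply the first with $\varepsilon=\eta^4/8$. To make the game left-regular, replace each left vertex of degree $d$ by $d$ copies, each with all $d$ edges. Then repeat the edges of each copy cyclically up to the maximum left degree. This at most doubles the value and preserves value $1$.

Call the result $\mathcal G$, with sides $Y_0,W_0$ and alphabets $\Sigma_0,\Lambda_0$. For an absolute constant $b$, it has at most $(N/\eta)^b$ edges and alphabets of size at most $2^{\eta^{-b}}$. If the formula is unsatisfiable, then $\mathcal G^{\otimes j}$ has value at most $\eta^j$ for every $j$.

*Construction.* Put
$$q=\lceil\tau/\log\tau\rceil,\qquad K=\lceil q\ell/\eta^2\rceil,\qquad h=\big\lceil\ell\,|W_0|^\ell\log|\Lambda_0|\big\rceil+1 .$$
The left side $Y$ of the new game consists of $4^\tau h$ independent uniform tuples from $Y_0^K$, with labels in $\Sigma_0^K$. Repeated tuples are kept as distinct vertices. The right side is $W_0^\ell$, with labels in $\Lambda_0^\ell$.

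A tuple $y$ has one edge for each choice of indices $i_1,\dots,i_\ell\in\{1,\dots,K\}$ and of edges $e_1,\dots,e_\ell$ of $\mathcal G$, where $e_j$ is incident to $y_{i_j}$. This edge leads to the tuple of right endpoints of $e_1,\dots,e_\ell$. It projects a label $a$ to $(\pi_{e_j}(a_{i_j}))_{j\le\ell}$.

The new game is left-regular, and it has value $1$ if $\mathcal G$ does. Since $q\ell=O(\tau)$, we have $K=O(\tau/\eta^2)$. The stated time bound follows.

*A moment bound.* Suppose the formula is unsatisfiable, and fix $\sigma:W_0^\ell\to\Lambda_0^\ell$. The quantity $F_\sigma(y)$ is defined for every $y\in Y_0^K$. Let $a(y)$ be a label attaining it. For uniform $y$, the moment $\mathbb E\,F_\sigma(y)^q$ is the probability that $a(y)$ and $\sigma$ satisfy $q$ independent edges at $y$.

These edges involve $q\ell$ independent draws of an index. Condition on the draws, and let $I$ be the set of indices drawn exactly once. Condition also on the coordinates of $y$ outside $I$ and on all edges of $\mathcal G$ chosen at those coordinates.

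What remains is one independent uniform edge of $\mathcal G$ for each index in $I$. The left endpoints of these edges determine $y$, and hence $a(y)$. Their right endpoints determine all $q$ right vertices, and hence the labels under $\sigma$. This defines a strategy for $\mathcal G^{\otimes|I|}$ that wins whenever all $q$ edges are satisfied. The conditional probability is therefore at most $\eta^{|I|}$.

Let $\nu$ count the draws that repeat an earlier index. Then $|I|\ge q\ell-2\nu$. Given the past, each draw is a repeat with probability at most $q\ell/K\le\eta^2$. Hence $\mathbb E\,\eta^{-2\nu}\le2^{q\ell}$, and
$$\mathbb E\,F_\sigma(y)^q\le(2\eta)^{q\ell}\le\eta^{q\ell/2}\le\tau^{-8q}.$$
By Markov's inequality,
$$\Pr_y[F_\sigma(y)>\tau^{-4}]\le\tau^{-4q}\le16^{-\tau}.$$

*Sampling.* For fixed $\sigma$, the probability that at least $h$ of the sampled tuples have $F_\sigma(y)>\tau^{-4}$ is at most
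$$\binom{4^\tau h}{h}16^{-\tau h}\le(3\cdot4^{-\tau})^h\le2^{-h}.$$
There are at most $2^{h-1}$ labelings $\sigma$, and $h=4^{-\tau}|Y|$. By a union bound, the game is $\tau$-sound with probability at least $1/2$. ∎

### Proof of Theorem 4.4

Guruswami and Lee (2018) prove the following for all integers $Q,\chi\ge2$ and every $\delta>0$. Given a $Q\chi$-uniform hypergraph with a probability measure on its vertices, it is NP-hard to distinguish two cases.

- *Yes:* the vertices have a $\chi$-coloring in which every hyperedge contains at least $Q-1$ vertices of each color.
- *No:* every vertex set of measure at least $\delta$ contains a hyperedge.

Since $1/\gamma+1/\beta>1$, there are integers $0<j<\chi$ with
$$1-1/\gamma<j/\chi<1/\beta .$$
Put $R=\beta j/\chi<1$ and $\delta=1-R$. Since $\gamma(\chi-j)<\chi$, we can choose $Q$ so large that $L=Q(\chi-j)+j$ satisfies $\gamma L<Q\chi$.

Take the incidence graph of the hypergraph, and replace each edge by a path of $k$ edges. To make the graph connected, link the vertex nodes in a chain by paths of $2k+1$ edges. All edge weights are zero. A vertex node has value $1$ and threshold equal to its measure. Every other node has value $0$ and threshold $1$. An attack at a hyperedge node reaches exactly the $Q\chi$ vertex nodes of that hyperedge. Any other attack reaches at most one vertex node.

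In the Yes case, defend the $j$ color classes of least measure. This costs at most $j/\chi=R/\beta$, and every attack has loss at most $Q\chi-j(Q-1)=L$. So a $(\gamma,\beta)$-approximate strategy with budget $R$ has result below $Q\chi$.

In the No case, consider any allocation with budget $R$. No transfers are possible, so the undefended vertex nodes form one fixed set, of measure at least $\delta$. This set contains a hyperedge, and the defending result is $Q\chi$. A $(\gamma,\beta)$-approximation therefore distinguishes the two cases.

Finally, if $1/\gamma+1/\beta\le1$, the theorem of Bai et al. (2021) with $\epsilon=1/\beta$ gives a polynomial time $(\gamma,\beta)$-approximation. ∎
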